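# Exact Competitive Ratio of Time-Energy UAV Waypoint Guidance with Bounded Wind Forecast Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close causal guidance can come to the time-energy optimal flight computed with full knowledge of the wind. The vehicle is an unconstrained point mass in a spatially uniform wind, the waypoints are of rendez-vous type with free passage times, and the cost is $\int(\frac12|u|^2+C_I)\,dt$. The wind acceleration is measured in flight and differs from a forecast by at most $\bar k$. With $\kappa=\bar k/\sqrt{2C_I}$, the best cost ratio that deterministic guidance can guarantee over all waypoint missions is exactly $(\kappa+\sqrt{1+\kappa^2})^2$. It is attained by planning once with the trade-off coefficient $C_I+\bar k^2/2$. The lower bound holds for every constant forecast and any finite preview. Over single legs with arbitrary continuous forecasts and no preview, the same value is optimal if and only if $\bar k^2\le C_I/4$. For a fixed leg between distinct points, with a constant forecast and no preview, the optimal ratio exceeds one by an amount of order $\kappa^2$, $\kappa^{4/3}$ or $\kappa$ as $\kappa\to0$, depending on the roots of the flight-time quartic.

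## I. Introduction

Onboard guidance for unmanned aerial vehicles (UAVs) favors laws that can be written in closed form. For a point mass and a cost that weights flight time against control energy, such laws come from the linear quadratic minimum-time problem [2], [3]. They can be implemented as Zero-Effort-Miss/Zero-Effort-Velocity (ZEM/ZEV) feedback [4].

De Paiva, Carvalho and Rodrigues [1] brought wind into this setting. For a constant wind acceleration, they obtain the optimal flight time as a root of a quartic, and they study the bifurcation of its roots. For a general wind, they propose a suboptimal iteration that adjusts the trade-off coefficient $C_I$ using the local wind acceleration. We ask how close any such scheme can come to the true optimum.

A standard measure for this question is the competitive ratio [5], which is the worst-case quotient of the causal cost and the cost achievable with full foresight. Goel and Hassibi [6] synthesized controllers with optimal ratio for linear quadratic regulation, and Sabag, Lale and Hassibi [7] found that ratio explicitly. Didier, Sieber and Zeilinger [8] treated additive regret under pointwise bounded disturbances, with a semidefinite bound that is tight within a factor $2/\pi$. These works have a fixed or infinite horizon, and their benchmark is a convex problem. With free passage times the benchmark is nonconvex, and the vehicle may have to choose between distant optima before it learns the wind.

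Selvakumar and Bakolas [9] do allow a free final time in a flow with a known part and a bounded unknown part. Their criterion is the worst-case flight time. To our knowledge, the optimal competitive ratio for the problem of [1] has not been determined.

Our contributions, all for deterministic laws, are:

1. the exact optimal ratio $(\kappa+\sqrt{1+\kappa^2})^2$ over waypoint missions, together with a law that attains it (Sec. III);
2. a proof that single legs with general forecasts force this ratio exactly when it is at most $2$ (Sec. IV);
3. the exact worst-case ratio of planning once with any fixed trade-off coefficient, which singles out $C_I+\bar k^2/2$ (Sec. IV);
4. the small-error asymptotics for every leg between distinct points with a constant forecast, with sharp constants in the two degenerate cases (Sec. V).

Two ideas are borrowed. Optimizing once for a central scenario is a familiar device in minmax regret optimization [10]. The sampled feedback that generates the wind in Section IV is a step-by-step strategy of the kind used in differential games [11].

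Section II states the problem and Section III solves it for waypoint missions. Sections IV and V treat a single leg. Section VI evaluates the formulas, and Section VII concludes.

## II. Problem Formulation

We use the model of [1] in $\mathbb R^3$:

$$\dot r=v,\qquad \dot v=u+\dot w,\qquad \dot w(t)=f(t)+k(t). \tag{1}$$

Here $v$ is the ground velocity, $w$ is the wind velocity, and the control $u$ is locally square integrable. The *forecast* $f$ is continuous and known in advance. The *error* $k$ is any measurable function with $|k(t)|\le\bar k$, where $\bar k>0$ is known.

A *mission* consists of an initial state and a finite list of waypoints $(r_i,v_i)$, with consecutive states distinct. The waypoints must be attained in order, at free times. A *leg* is a mission with one waypoint.

Let $C_I>0$. We choose the unit of length so that $2C_I=1$, and we double the cost. This gives

$$J=\int_0^T(1+|u|^2)\,dt,\qquad |k(t)|\le\kappa=\frac{\bar k}{\sqrt{2C_I}}, \tag{2}$$

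where $T$ is the first time at which the mission is complete. If there is no such time, $J=\infty$.

Let $J^*(k)>0$ be the minimum cost when all of $k$ is known in advance. The minimum is attained. Indeed, along a subsequence of any minimizing sequence, the passage times converge, the controls converge weakly and the states converge uniformly.

A *law* is a deterministic map from errors to controls such that errors agreeing on $[0,t]$ give controls agreeing on $[0,t]$. It may depend on the mission, the forecast and $\kappa$. A law *with preview $H$* need only satisfy this condition for errors agreeing on $[0,t+H]$. The *ratio* of a law is $\sup_kJ/J^*(k)$. For a given mission and forecast, $\rho$ denotes the infimum of the ratios of laws without preview.

Throughout,

$$\lambda=\sqrt{1+\kappa^2},\qquad \mu=\lambda+\kappa,\qquad\text{so that}\qquad \mu^{-1}=\lambda-\kappa,\quad 2\kappa\mu=\mu^2-1. \tag{3}$$

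We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $e_1,e_2$ for the first two coordinate vectors.

**Remark II.1.** Let $\Pi_T$ be the orthogonal projection of $L^2[0,T]$ onto the affine functions. The state at time $T$ depends on $u$ only through $\Pi_Tu$, so optimal controls on a leg are affine. Suppose that a flight of duration $T$ has displacement $\Delta r$ and velocity change $\Delta v$, and let $\bar v$ be the mean of its initial and final velocities. Then

$$\Pi_T\ddot r=\frac{\Delta v}{T}+\frac{6(\Delta r-T\bar v)}{T^2}\Big(1-\frac{2t}{T}\Big). \tag{4}$$

The two terms are orthogonal, with squared norms $|\Delta v|^2/T$ and $12|\Delta r-T\bar v|^2/T^3$. The same holds in each coordinate.

## III. Problem Solution

### A. Upper bound

A *plan* is a control $a$ on an interval $[0,T]$ that completes the mission when $k=0$. For $\nu>0$, the law $\mathcal L_\nu$ selects a plan minimizing

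$$G_\nu(a)=\int_0^T(\nu^2+|a|^2)\,dt$$

and applies $u=a-k$. In the original units, $\mathcal L_\lambda$ plans with the coefficient $C_I+\bar k^2/2$.

**Theorem III.1.** *For every mission and forecast, $\mathcal L_\lambda$ has ratio at most $\mu^2$. More precisely, with $G=\min G_\lambda$, every error satisfies*

$$\frac{G}{\lambda\mu}\le J^*(k)\le J\le\frac\mu\lambda G. \tag{5}$$

*Proof.* For every real $b$,

$$1+(b\pm\kappa)^2=\frac{\mu^{\pm1}}{\lambda}(\lambda^2+b^2)\mp\frac\kappa\lambda(b-\lambda)^2.$$

Let $a=u+k$ with $|k|\le\kappa$. Use the upper signs with $b=|a|$, and the lower signs with $b=|u|+\kappa\ge|a|$. This gives

$$\frac{\lambda^2+|a|^2}{\lambda\mu}+\frac\kappa\lambda\big(|u|-\mu^{-1}\big)^2\le1+|u|^2\le\frac\mu\lambda(\lambda^2+|a|^2). \tag{6}$$

A control $u$ completes the mission under $k$ exactly when $u+k$ is a plan. Integrating the left inequality along an optimal flight and the right one along the flight of $\mathcal L_\lambda$ proves (5). ∎

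**Remark III.2.** For a constant forecast, the planning problem separates into legs. Each flight time is a least-cost positive root of the quartic in [1, Sec. IV.B], with its leading coefficient $C_I+\frac12|f|^2$ increased by $\frac12\bar k^2$. The control is the ZEM/ZEV command evaluated with the current wind acceleration, and the arrival time is never revised.

### B. Lower bound

The example is a fast slalom preceded by a long approach. During the approach, the phase at which the slalom will be flown can be chosen cheaply. Afterwards it is very expensive to change.

**Theorem III.3.** *Fix $\kappa>0$ and a constant forecast $f$. For every large integer $n$, there is a mission with $n^3+1$ waypoints on which every law with preview $n^2$ has ratio at least $\mu^2-O(1/n)$. Consequently, the supremum over missions of the optimal ratio is*

$$\mu^2=\big(\kappa+\sqrt{1+\kappa^2}\big)^2,$$

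*without preview and with any fixed finite preview.*

*Proof.* Implied constants depend only on $\kappa$ and $f$. Put

$$m=n^2,\qquad N=n^3,\qquad V=n^4,\qquad \sigma(s)=(-1)^{\lfloor s\rfloor}.$$

Define a track $\gamma$ by $\gamma(0)=0$, $\dot\gamma(0)=Ve_1-\frac\lambda2e_2$ and

$$\ddot\gamma=f\ \text{ on }[-m,0],\qquad \ddot\gamma=f+\lambda\sigma(s)e_2\ \text{ on }[0,N].$$

The initial state is $(\gamma,\dot\gamma)(-m)$. The waypoints are $(\gamma,\dot\gamma)(i)$ for $i=0,\dots,N$. For large $n$ we have $V/2\le\dot\gamma\cdot e_1\le|\dot\gamma|\le2V$ on the whole track.

Each leg has parameter length $\ell\in\{m,1\}$ and constant $\ddot\gamma$, so $\Delta r=\ell\bar v$. Suppose that the error is parallel to $e_2$. By the first coordinate of (4), flying the leg in time $\theta$ costs at least

$$\theta+3V^2(\ell-\theta)^2/\theta^3. \tag{7}$$

If $\theta\ge2\ell$, this is at least $\theta+3V^2/(4\theta)\ge\sqrt3\,V$.

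*The wind.* Fix a law with preview $m$, and let $t_0$ be the first time at which it attains waypoint $0$ when $k=0$. If $t_0\ge2m$, including $t_0=\infty$, its cost is at least $\sqrt3V$, whereas $J^*(0)=O(N)$. The ratio then exceeds $\mu^2$ for large $n$. So assume $t_0<2m$, and set

$$k(t)=\begin{cases}0,&t\le t_0+m,\\-\kappa\,\sigma(t-t_0)\,e_2,&t>t_0+m.\end{cases}$$

Under this error the law still first attains waypoint $0$ at time $t_0$.

*Cost with foresight.* Choose $t_0'\in[m-1,m+1]$ so that $t_0'-t_0$ is an odd integer. Fly the approach in time $t_0'$ with $\ddot r$ affine. By (4), this costs $O(m+V^2/m^3)=O(m)$.

Then follow $\gamma(t-t_0')$. The control is $-\lambda\sigma(t-t_0)e_2-k$. Its magnitude is $\lambda$ before time $t_0+m<3m$, and $\lambda-\kappa=\mu^{-1}$ afterwards. Hence

$$J^*(k)\le N(1+\mu^{-2})+O(m). \tag{8}$$

*Cost of the law.* We claim that

$$J\ge N(1+\mu^2)-O(m). \tag{9}$$

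We may assume $J\le N(1+\mu^2)$. Let $t_i$ be the successive first passage times, and put $\theta_i=t_{i+1}-t_i$. By (7), every $\theta_i$ is less than $2$, and $\sum(1-\theta_i)^2=O(N/V^2)$. The Cauchy–Schwarz inequality gives $\sum|1-\theta_i|=O(N/V)$. Thus

$$t_i=t_0+i+O(1/n)$$

uniformly in $i$. For $m\le i<N$, the lateral velocity balance gives

$$\int_{t_i}^{t_{i+1}}u\cdot e_2=(-1)^i\lambda+(1-\theta_i)f\cdot e_2-\int_{t_i}^{t_{i+1}}k\cdot e_2=(-1)^i\mu+O(1/n).$$

By Cauchy–Schwarz, each of these $N-m$ legs costs at least $1+\mu^2-O(1/n)$. This proves (9). Dividing (9) by (8) gives the lower bound, and Theorem III.1 gives the matching upper bound. ∎

**Remark III.4.** If the error takes values in a compact convex set $\mathcal K$ of diameter $2\kappa$, the answer is still $\mu^2$. For $k,k'\in\mathcal K$, applying (6) about their midpoint gives

$$1+|a-k|^2\le\mu^2(1+|a-k'|^2).$$

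Planning with the running cost $\max_{k\in\mathcal K}(1+|a-k|^2)$ therefore has ratio at most $\mu^2$. For the lower bound, absorb the midpoint of a diameter into $f$ and take $e_2$ along that diameter.

## IV. Particular Case of a Single Leg

The slalom forces the vehicle to commit early. On a single leg it can wait and observe the wind. Let $\rho_1(\kappa)$ be the supremum of $\rho$ over all legs and all continuous forecasts.

**Theorem IV.1.**

*(a) If $\kappa\le1/\sqrt8$, then $\rho_1(\kappa)=\mu^2$.*

*(b) If $\kappa>1/\sqrt8$, then $\max\{2,\kappa^2/4\}\le\rho_1(\kappa)<\mu^2$.*

The condition in (a) is equivalent to $\mu^2\le2$, and to $\bar k^2\le C_I/4$ in the original units. Subsections A–C contain the proof.

### A. A forecast with two arrival windows

Fix real numbers $x_1,x_2$, a budget $B>0$, and disjoint intervals $W_i=[T_i-\varepsilon,T_i+\varepsilon]\subset(0,\infty)$ for $i=1,2$. Choose smooth functions $X$ and $Y$ such that:

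- $X(t)=x_it^2/2$ on $W_i$;
- $Y=0$ near $T_1$ and $T_2$;
- $Y=2(1+\kappa)B^2$ outside $W_1\cup W_2$.

Put $Z=Xe_1+Ye_2$. Take the forecast $f=-\ddot Z$, the initial state $-(Z(0),\dot Z(0))$ and the waypoint $(0,0)$. Then $z=r+Z$ starts at rest at the origin and satisfies $\ddot z=u+k$. Arrival means $(z,\dot z)=(Z,\dot Z)$.

A flight of cost at most $B$ has $T\le B$ and $\int|u|\le B$, so $|z(T)|\le(1+\kappa)B^2$. For such a flight there is therefore an $i$ with

$$T\in W_i,\qquad \Pi_T\big((u+k)\cdot e_1\big)=x_i. \tag{10}$$

Conversely, the control $\Pi_{T_i}(x_ie_1-k)$ attains the waypoint at time $T_i$. Hence

$$J^*(k)\le T_i+\|\Pi_{T_i}(x_ie_1-k)\|^2,\qquad i=1,2. \tag{11}$$

### B. Lower bound up to the threshold

**Lemma IV.2.** *Let $\mu^2\le2$, $\tau\in[0,1]$ and $\Pi=\Pi_1$. Suppose that scalar functions $u,k\in L^2[0,1]$ satisfy*

$$|k|\le\kappa,\qquad k=-\kappa\ \text{ on }(\tau,1),\qquad\int_0^\tau(u+2k)=0,\qquad\Pi(u+k)=\lambda.$$

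*Then $1+\|u\|^2\ge\mu^2\big(1+\|\Pi(\lambda+k)\|^2\big)$.*

*Proof.* Put $g=k+\kappa$, $A=\int_0^1g$ and $y=u-\mu\mathbf 1_{(\tau,1]}$. The function $g$ is nonnegative and supported in $[0,\tau]$. By (3) and $\mu^2\le2$, we have $A\le2\kappa\tau\le\tau/\mu$.

The hypotheses give $\int_0^1u=\mu-A$ and $\int_0^\tau u=-2(A-\kappa\tau)$. Hence

$$\int_\tau^1y=A+\tau/\mu\ge2A. \tag{12}$$

It follows that $\|u\|^2=\|y\|^2+2\mu A+2\tau+\mu^2(1-\tau)$. Since $\lambda+k=\mu^{-1}+g$,

$$1+\|u\|^2-\mu^2\big(1+\|\Pi(\lambda+k)\|^2\big)=\tau(2-\mu^2)+\|y\|^2-\mu^2\|\Pi g\|^2.$$

Also, $\|\Pi g\|^2=A^2+12\big(\int(t-\frac12)g\big)^2\le4A^2$. So it suffices to prove $\|y\|^2\ge8A^2$.

If $\tau\ge\frac12$, then (12) gives $4A^2\le(1-\tau)\|y\|^2\le\frac12\|y\|^2$.

If $\tau<\frac12$, let $\phi=\frac\tau2-t+(1-\frac\tau2)\mathbf 1_{(\tau,1]}$. We have $\Pi(u-\mu)=-\Pi g$ and $\int_0^\tau(\frac\tau2-t)\,dt=0$, so

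$$\int_0^1\Big(\frac\tau2-t\Big)y=-\int_0^1\Big(\frac\tau2-t\Big)g\ge-\frac{\tau A}2.$$

With (12), this gives $\langle\phi,y\rangle\ge(2-\frac32\tau)A\ge2(1-\tau)A$. Finally,

$$\|\phi\|^2=\frac{\tau^3}{12}+\frac{(1-\tau)^3}3\le\frac{(1-\tau)^2}3.$$

By Cauchy–Schwarz, $\|y\|^2\ge12A^2$. ∎

*Proof of Theorem IV.1(a).* Use the two-window leg with

$$T_1=1,\quad T_2=1+3\varepsilon,\quad x_1=\lambda,\quad x_2=-\lambda,\quad B=\mu^2(1+\mu^2).$$

Suppose that $\rho_1<\rho'<\mu^2$. For each small $\varepsilon$, take a law of ratio at most $\rho'$ on this leg. By (11), $J^*\le1+\mu^2$, so the cost of the law never exceeds $B$.

The error will point along $e_1$. In this proof, $u$ and $k$ denote first coordinates. Put

$$S(t)=\int_0^t(u+2k).$$

On $[i\varepsilon,(i+1)\varepsilon)$, set $k=-\kappa$ if $S(i\varepsilon)\ge0$, and $k=\kappa$ otherwise. Causality makes this recursion well defined. On any subinterval of $[0,T]$ of length at most $\varepsilon$, the function $S$ varies by at most $\eta=\sqrt{B\varepsilon}+2\kappa\varepsilon$.

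By (10), $\Pi_T(u+k)=s\lambda$ for some sign $s$. Thus $sS(T)\ge(\lambda-\kappa)T>\eta$ for small $\varepsilon$. It follows that $k=-s\kappa$ on the last mesh interval that starts before $T$.

Let $\tau$ be the smallest mesh point such that $k=-s\kappa$ on $[\tau,T)$. Either $\tau=0$, or $sS(\tau-\varepsilon)\le0\le sS(\tau)$. In both cases $|S(\tau)|\le\eta$.

Now let $\varepsilon\to0$, so that $T\to1$. Along a subsequence, $s$ is constant, $\tau$ converges, and $su\mathbf 1_{[0,T]}$ and $sk$ converge weakly in $L^2[0,2]$. Call the restrictions of the limits to $[0,1]$ $\hat u$ and $\hat k$. Integrals over intervals of vanishing length tend to zero by Cauchy–Schwarz. Therefore $\hat u$, $\hat k$ and the limit of $\tau$ satisfy the hypotheses of Lemma IV.2.

Weak lower semicontinuity gives $\liminf J\ge1+\|\hat u\|^2$. The right side of (11) involves only two moments of the error, so applying it to the unused window gives

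$$\limsup J^*\le1+\|\Pi(\lambda+\hat k)\|^2.$$

The lemma now yields $\rho'\ge\mu^2$, a contradiction. Theorem III.1 supplies the upper bound. ∎

### C. Coasting above the threshold

*Proof of Theorem IV.1(b).* We first prove the strict upper bound. All estimates will be uniform in the leg, the forecast and the error.

The scaling $t\mapsto ct$, $r\mapsto c^2r$ preserves accelerations and ratios. So we may assume $\min G_\lambda=2\lambda^2$. By (5),

$$1<2\lambda/\mu\le J^*\le2\lambda\mu.$$

Let $a$ be an optimal plan, of duration $T_0$. It is affine, with $T_0\le2$ and $\|a\|^2=\lambda^2(2-T_0)$.

If $T_0\le\frac12$, then $\int|a|\le\lambda\sqrt3/2$, and $\mathcal L_\lambda$ costs at most $2\lambda^2+2\kappa\int|a|$. Its ratio is at most $\mu(\lambda+\sqrt3\kappa/2)<\mu^2$.

If $T_0>\frac12$, apply $u=0$ on $[0,\varepsilon]$, and then use $\mathcal L_\lambda$ from the state reached. For $\varepsilon<1$ the leg cannot end during this coast, because $J^*>1$.

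We use the following correction. Let $T$ lie in a fixed compact subset of $(0,\infty)$, and let $b=O(1)$ on $[0,\varepsilon]$. Solving two moment equations in each coordinate gives an affine function $\psi=O(\varepsilon)$ on $[\varepsilon,T]$ such that

$$\int_\varepsilon^T\phi\cdot\psi=\int_0^\varepsilon\phi\cdot b\qquad\text{for every affine }\phi. \tag{13}$$

With $T=T_0$ and $b=a-k$, the function $a+\psi$ is a plan from the state reached at time $\varepsilon$. Hence (5) gives $J\le2\lambda\mu+O(\varepsilon)$. If $J^*\ge2\lambda/\mu+\sqrt\varepsilon$, we conclude that

$$J\le\mu^2J^*-\mu^2\sqrt\varepsilon+O(\varepsilon). \tag{14}$$

Otherwise, let $u^*$ be an optimal control with foresight, of duration $T$. Integrating the left inequality in (6) gives

$$\int_0^T\big(|u^*|-\mu^{-1}\big)^2=O(\sqrt\varepsilon). \tag{15}$$

Thus $1<J^*\le3T+O(\sqrt\varepsilon)$, and so $\frac14\le T\le2\lambda\mu$ for small $\varepsilon$. The affine function $u^*$ therefore has bounded values and bounded slope. By (15), $|u^*|=\mu^{-1}+o(1)$ uniformly.

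Apply (13) with $b=u^*$. After the coast, the control $u^*+\psi$ attains the waypoint at time $T$. Taking $\phi=u^*$ in (13) shows that its cost on $[\varepsilon,T]$ is

$$J^*-\varepsilon+\int_0^\varepsilon|u^*|^2+O(\varepsilon^2)=J^*-\varepsilon+\mu^{-2}\varepsilon+o(\varepsilon).$$

By Theorem III.1, our law spends at most $\mu^2$ times this amount after the coast. The coast itself costs $\varepsilon$, so

$$J\le\mu^2J^*-(\mu^2-2)\varepsilon+o(\varepsilon). \tag{16}$$

Fix a small $\varepsilon$ depending only on $\kappa$. Since $\mu^2>2$ and $J^*\le2\lambda\mu$, inequalities (14) and (16) bound the ratio uniformly below $\mu^2$.

We turn to the lower bounds. The function $\rho_1$ is nondecreasing, so part (a) gives $\rho_1\ge2$.

For the other bound, take $f=0$ and a rest-to-rest leg from $0$ to $De_1$, with $D>0$. Apply $k=\kappa e_1$ until the law arrives, at a time $T$ that we may assume finite. Put $x=D/(\kappa T^2)$. By (4), $J\ge\kappa^2T(1+12x^2)$.

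Continue with $k=-\kappa e_1$ on $(T,2T]$. This brings a vehicle with $u\equiv0$ to rest at $\kappa T^2e_1$. A bang-bang error then carries that vehicle to rest at $De_1$ in time $2T\sqrt{|x-1|}$. Therefore

$$J^*\le2T\big(1+\sqrt{|x-1|}\big)\le4T(1+12x^2),$$

and the ratio is at least $\kappa^2/4$. ∎

### D. Choice of the trade-off coefficient

**Theorem IV.3.** *For $\nu>0$, define $q>1$ by $q+q^{-1}=\nu+\lambda^2/\nu$. The supremum of the ratio of $\mathcal L_\nu$ over all missions and continuous forecasts is $q^2$, and single legs suffice to approach it. In particular, $\nu=\lambda$ is the only choice that guarantees $\mu^2$.*

*Proof.* Let $h(x)=(1+(x+\kappa)^2)/(\nu^2+x^2)$. Its extreme values $h_\pm$ are the roots of

$$\nu^2h^2-(\nu^2+\lambda^2)h+1=0,$$

so $h_\pm=q^{\pm1}/\nu$. Since $\kappa>0$, they are attained at finite points $x_\pm$.

For $a=u+k$, evaluating $h$ at $|a|$ and at $-|u|-\kappa$ gives

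$$h_-(\nu^2+|a|^2)\le1+|u|^2\le h_+(\nu^2+|a|^2).$$

As in Theorem III.1, the ratio is at most $h_+/h_-=q^2$.

For the converse, use the two-window leg with $x_1=x_+$, $x_2=x_-$, $B=\max\{1,\nu^{-2}\}$ and

$$T_1=\frac1{\nu^2+x_+^2},\qquad T_2=\frac{1+\delta}{\nu^2+x_-^2}.$$

Here $\delta>0$ is small and chosen so that $T_1\ne T_2$. The selected plan has $G_\nu\le1$, so (10) applies to it with zero error. For small $\varepsilon$, ending in $W_2$ would give $G_\nu>1$. Hence the plan ends in $W_1$.

Under $k=-\kappa e_1$, the law costs at least $(T_1-\varepsilon)(1+(x_++\kappa)^2)$, which tends to $h_+$. By (11), $J^*\le(1+\delta)h_-$. Let $\varepsilon\to0$ and then $\delta\to0$.

Finally, $\nu+\lambda^2/\nu\ge2\lambda=\mu+\mu^{-1}$, with equality only at $\nu=\lambda$. ∎

## V. On the Effect of Multiple Optimal Flight Times

We now fix one leg with $\Delta r\ne0$ and a constant forecast $f$. This is the case solved in [1] when there is no error. By (4), the least-energy plan of duration $T$ is

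$$u_T(t)=\frac{\Delta v}T-f+\frac{6(\Delta r-T\bar v)}{T^2}\Big(1-\frac{2t}T\Big),\qquad0\le t\le T.$$

We extend it by zero for $t>T$. Its cost is

$$j(T)=(1+|f|^2)T-2f\cdot\Delta v+\frac{|\Delta v|^2}T+\frac{12|\Delta r-T\bar v|^2}{T^3},$$

and $P(T)=\frac12T^4j'(T)$ is the flight-time polynomial of [1].

The function $j$ tends to infinity at $0$ and at $\infty$. Let $j^*=\min j$. The quartic $T^3(j(T)-j^*)$ is nonnegative for $T>0$. Its positive zeros are therefore one double zero, one quadruple zero, or two double zeros. These possibilities give the three cases below.

**Theorem V.1.** *For the fixed leg and forecast, the following hold as $\kappa\to0$.*

*(i) If the minimizer $T_*$ of $j$ is unique and is a simple root of $P$, then $\rho-1=\Theta(\kappa^2)$.*

*(ii) If it is unique and is a triple root of $P$, then*

$$\rho-1\sim\frac{3c}{j^*}\Big(\frac{L\kappa}{2c}\Big)^{4/3},$$

*where*

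$$c=\frac{1+|f|^2}{T_*^3},\qquad L=|u_{T_*}(T_*)|+\int_0^{T_*}\big|\partial_Tu_T(t)\big|_{T=T_*}dt>0.$$

*(iii) If $j$ has two minimizers $T_1<T_2$, then*

$$\rho-1\sim\frac{2\kappa}{j^*}\int_0^\infty|u_{T_1}-u_{T_2}|\,dt,$$

*and the integral is positive.*

*Proof.* A control attains the waypoint at time $T$ exactly when $\Pi_T(u+k)=u_T$. Its cost on $[0,T]$ is then

$$j_k(T)+\|u-u_T+\Pi_Tk\|^2,\qquad j_k(T)=j(T)-2\langle u_T,k\rangle+\|\Pi_Tk\|^2. \tag{17}$$

Since $2\int|u_T|\le j(T)$ and $T\le j(T)$, we have $|j_k-j|\le(\kappa+\kappa^2)j$. Thus $J^*=\min j_k=j^*+O(\kappa)$. Moreover, flights of cost $j^*+O(\kappa)$ have durations that tend to the set of minimizers of $j$.

Let $R^*$ be the infimum over laws of $\sup_k(J-J^*)$. Then $\rho-1=(1+O(\kappa))R^*/j^*$, so it suffices to estimate $R^*$.

*Upper bounds.* Take a minimizer $T_*$ and apply $u=u_{T_*}-k$. By (17),

$$R^*\le\max_T\Big[2\kappa\int_0^\infty|u_T-u_{T_*}|-\big(j(T)-j^*\big)\Big]+O(\kappa^2).$$

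The maximizing times tend to the set of minimizers of $j$, which gives the upper bound in (iii).

Near $T_*$, the integral is $(L+o(1))|T-T_*|$, with $L$ given by the formula in (ii). In case (i), $j-j^*$ grows quadratically, so $R^*=O(\kappa^2)$. In case (ii), $j-j^*\sim c(T-T_*)^4$. The maximum of $2\kappa L\delta-c\delta^4$ over $\delta\ge0$ is $3c\delta_*^4$, attained at $\delta_*=(L\kappa/2c)^{1/3}$.

*Lower bounds.* Fix $\tau>0$ such that $2\tau$ is smaller than every minimizer. We first show that the control on $[0,\tau]$ nearly determines the arrival time.

At a minimizer, the affine function $\partial_Tu_T$ is not zero, since otherwise $j'(T)=1+|u_T(T)|^2>0$. In case (iii), $u_{T_1}$ and $u_{T_2}$ are given by different affine functions, since otherwise $j(T_2)>j(T_1)$. These facts prove the two positivity claims. They also show that

$$T\mapsto u_T|_{[0,\tau]}\in L^2[0,\tau]$$

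is bi-Lipschitz on a neighborhood of the set of minimizers.

Take a law with $R:=\sup_k(J-J^*)\le R^*+\kappa^3$. Let $T_0$ be its arrival time for zero error. Let $T$ be its arrival time for an error $k$ that vanishes on $[0,\tau]$. The two controls agree on $[0,\tau]$. In both runs, the excess in (17) over $j_k$ is at most $R$. Hence

$$\|u_T-u_{T_0}-\Pi_Tk\|_{L^2[0,\tau]}\le2\sqrt R,\qquad|T-T_0|=O(\sqrt R+\kappa). \tag{18}$$

For a time $T'$ near a minimizer, choose

$$k=\kappa\,\frac{u_{T'}-u_{T_0}}{|u_{T'}-u_{T_0}|}$$

where $t>\tau$ and the denominator is nonzero, and $k=0$ elsewhere. By (17),

$$J\ge j^*-2\langle u_{T_0},k\rangle-O(\kappa|T-T_0|),\qquad J^*\le j(T')-2\langle u_{T'},k\rangle+O(\kappa^2).$$

Subtracting and using (18), we obtain

$$R\ge2\kappa\int_\tau^\infty|u_{T'}-u_{T_0}|-\big(j(T')-j^*\big)-O(\kappa\sqrt R+\kappa^2). \tag{19}$$

In case (iii), let $T'$ be the minimizer farther from $T_0$. By the upper bound already proved, the remainder in (19) is $O(\kappa^{3/2})$.

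In case (ii), place $T'$ at distance $\delta_*$ from $T_*$, on the side opposite to $T_0$. The integral in (19) is then at least $(L-O(\tau)-o(1))\delta_*$, and the remainder is $O(\kappa^{5/3})$.

In both cases, letting $\kappa\to0$ and then $\tau\to0$ gives the stated constant.

In case (i), suppose that $R=o(\kappa^2)$ along a sequence. Take $k=\kappa e_i\mathbf 1_{(\tau,2\tau]}$. By (18), $(T-T_0)/\kappa$ is bounded. Divide the first inequality in (18) by $\kappa$ and pass to a subsequence. The limit shows that $\Pi_{T_*}(e_i\mathbf 1_{(\tau,2\tau]})$ is a scalar multiple of $\partial_Tu_T|_{T=T_*}$. This cannot hold for both $i=1$ and $i=2$, because those two projections are linearly independent. ∎

**Remark V.2.** Both degenerate cases occur for the symmetric boundary conditions of [1, Sec. VI]. Take $f=0$ and $0<T_1\le T_2$, and set

$$\Delta r=\frac{T_1T_2}{\sqrt{12}}e_1,\qquad\bar v=\frac{T_1+T_2}{\sqrt{12}}e_1,\qquad\Delta v=\sqrt{2T_1T_2}\,e_2.$$

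Direct expansion gives

$$j(T)=2(T_1+T_2)+\frac{(T-T_1)^2(T-T_2)^2}{T^3}.$$

This is case (iii) when $T_1<T_2$. It is case (ii) when $T_1=T_2$, where the initial heading is $\arctan\sqrt{3/2}\approx50.8^\circ$.

## VI. Numerical Values

The table evaluates Theorems III.3 and IV.3 at the trade-off coefficients used in the simulations of [1]. The wind accelerations used there are read here as error bounds. All entries come from the formulas.

| $C_I$ | $\bar k$ (m/s²) | Planning coefficient $C_I+\bar k^2/2$ | Optimal ratio $\mu^2$ | Worst ratio when planning once with $C_I$ |
|---|---|---|---|---|
| $10$ | 1 | 10.5 | 1.558 | 1.563 |
| $10$ | 2 | 12 | 2.380 | 2.428 |
| $10^{-3}$ | 1 | 0.501 | $2.00\times10^3$ | $2.52\times10^5$ |
| $10^{-3}$ | 2 | 2.001 | $8.00\times10^3$ | $4.01\times10^6$ |

Only the first row satisfies $\bar k^2\le C_I/4$. The correction matters most when energy is weighted heavily. As $\kappa\to\infty$, the optimal ratio is asymptotic to $4\kappa^2$, while the ratio without the correction is asymptotic to $\kappa^4$.

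## VII. Conclusions

For the point-mass model with rendez-vous waypoints, no deterministic causal law can guarantee a ratio below $(\kappa+\sqrt{1+\kappa^2})^2$ over all missions. This limit applies to every deterministic rule for updating the trade-off coefficient in flight. Planning once with $C_I+\bar k^2/2$ and cancelling the measured error attains it.

Over single legs with general forecasts, the limit is the same exactly while it is at most $2$. Above that value, allowing a short initial coast gives a strict improvement. For a fixed leg with a constant forecast and small errors, the loss is of first order exactly when two flight times tie.

The extremal examples use high ground speeds (Section III) or sharply varying forecasts (Section IV), so narrower classes of missions may admit smaller ratios. We have not determined the exact single-leg value for $\kappa>1/\sqrt8$, where Theorem IV.1 gives it only up to an absolute constant factor. Randomized laws and actuator limits are not treated.
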